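# Exact worst-case rate of the fixed-weight QRPABB method at ill-conditioned nondegenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** The quadratic regularization projected alternating Barzilai–Borwein (QRPABB) method combines a projected gradient step of length $1/L$, the two Barzilai–Borwein stepsizes in turn, and a nonmonotone line search. We study runs that converge to a nondegenerate minimizer of a twice continuously differentiable convex function on a polyhedron. The weight $L$ is a fixed Lipschitz bound, and the line search parameters lie in a range that contains the published ones. Let $\kappa=L/\mu$, where $\mu$ is a lower bound for the reduced Hessian. For $\kappa\ge10^6$ we prove that the worst asymptotic factor per iteration is exactly $(1-1/\kappa)^2/\sqrt{1+4c/\kappa}$, where $c=3.011\ldots$ solves $27c^4=(4c+1)^3$. For every $\kappa>1$ this factor is attained, and it is approached on open sets of strictly convex quadratic programs and initial data. For $\kappa\ge10^6$, omitting the regularization step or either stepsize makes the worst case strictly slower per gradient evaluation.

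**Keywords** Constrained optimization · Projected Barzilai–Borwein method · Quadratic regularization · Nonmonotone line search · Worst-case rate

## 1 Introduction

Our subject is the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is a polyhedron and $f$ is smooth and convex. We write $P$ for the projection onto $\Omega$. The speed of a sequence $z_k\to x_*$ is measured by its root factor

$$r=\limsup_{k\to\infty}\|z_k-x_*\|^{1/k}.$$

Barzilai and Borwein (BB) [2] proposed a long and a short stepsize for the gradient method. Projected versions are due to Birgin, Martínez and Raydan [3] and to Dai and Fletcher [7], whose PABB method uses the two stepsizes in turn. The QRPABB method of Huang, Liu and Zhou [9] adds a quadratic regularization step before each BB step and uses the line search of Zhang and Hager [15]. Its $R$-linear convergence for strongly convex $f$ is proved in [9]. That proof applies to any stepsizes in a bounded positive interval, so it cannot show what the BB formulas contribute.

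Sharper results are known without constraints or line search. On quadratics with condition number $\kappa$, the BB method converges [13], and it does so $R$-linearly [8]. Li and Sun [11] obtained the factor $1-1/\kappa$, which Li and Huang [12] extended to hybrid rules. Yang and Yuan [14] proved that the exact worst-case factor of either fixed BB rule is $(\kappa-1)/(\kappa+1)$. The orbit attaining this value is unstable [6,14]. Li, Jiang and Hong [10] found open sets on which the convergence is only linear, with factors at most $0.61$.

Active constraints change the picture. As Crisci, Ruggiero and Zanni [5] observed, the short stepsize involves gradient components normal to the active face, so it is not determined by the reduced Hessian. We therefore ask how slow the QRPABB iteration can be with its projection and line search in place, and whether its slowest runs are exceptional.

Let $c\in(3.011,3.012)$ be the unique positive root of $27c^4=(4c+1)^3$, and put

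$$\theta(\kappa)=\frac{(1-1/\kappa)^2}{\sqrt{1+4c/\kappa}}=1-\frac{8.022\ldots}{\kappa}+O(\kappa^{-2}). \tag{2}$$

We keep the regularization weight fixed, as in the matrix factorization experiments of [9], and we consider nondegenerate solutions. Under the assumptions of Section 2 we prove that $r\le\theta(\kappa)$ in every dimension when $\kappa\ge10^6$. If the Hessian is $L$ times an orthogonal projector, the bound holds for all $\kappa>1$.

Conversely, for all $\kappa>1$ the value $\theta(\kappa)$ is attained in $\mathbb R^4$, and it is approached along attracting orbits. Slow convergence therefore persists under small changes of the problem and the starting point.

Our reduction to invariant measures follows Yang and Yuan [14]. Their estimate compares the two ends of the spectrum and needs all reciprocal stepsizes to lie between them. Both the constraints and the line search destroy this property. We use instead the first eigenvalue above the bottom cluster, together with an inequality that links three consecutive steps.

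Section 2 states the method and the assumptions. Section 3 proves the upper bound. Section 4 constructs the slow runs and compares the method with its variants, and Section 5 concludes.

## 2 The QRPABB method with a fixed weight

**Algorithm 1**

*Step 1.* Choose $L>0$, $\sigma\in(0,0.04]$, $\rho\in[1/4,1)$, $0<\alpha_{\min}<\alpha_{\max}$, $t_0\in[\alpha_{\min},\alpha_{\max}]$ and $x_0\in\Omega$. Set $k=0$.

*Step 2.* Compute $z_k=P(x_k-\nabla f(x_k)/L)$.

*Step 3.* Let $d_k=P(z_k-t_k\nabla f(z_k))-z_k$, and stop if $d_k=0$. Given a reference value $f_k^r\ge f(z_k)$, take the least integer $j\ge0$ with

$$f(z_k+\rho^jd_k)\le f_k^r+\sigma\rho^j\nabla f(z_k)^Td_k. \tag{3}$$

Put $x_{k+1}=z_k+\rho^jd_k$ and $\alpha_k=\rho^jt_k$.

*Step 4.* Let $s_k=x_{k+1}-z_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(z_k)$. Let $t_{k+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to

$$\frac{s_k^Ts_k}{s_k^Ty_k}\quad(k+1\text{ odd}),\qquad \frac{s_k^Ty_k}{y_k^Ty_k}\quad(k+1\text{ even}),$$

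or $\alpha_{\max}$ if $s_k^Ty_k=0$. Increase $k$ by one and return to Step 2.

The values $\sigma=10^{-4}$ and $\rho=1/4$ of [9] are admissible. A run that stops has $r=0$ by convention.

Let $x_*$ solve (1), and let $N$ be the normal cone of $\Omega$ at $x_*$. Let $\mathcal S=N^\perp$, and let $\Pi$ be the orthogonal projector onto $\mathcal S$.

**Assumption 1** The function $f$ is $C^2$ near $x_*$, and $-\nabla f(x_*)$ lies in the relative interior of $N$. The Hessian $A=\nabla^2f(x_*)$ satisfies $0\preceq A\preceq LI$. The reduced Hessian $B=\Pi A|_{\mathcal S}$ satisfies $B\succeq\mu I$, where $0<\mu<L$. Finally, $[1/L,1/\mu]\subseteq[\alpha_{\min},\alpha_{\max}]$.

For a box, the condition on $\nabla f(x_*)$ is strict complementarity.

Our upper bounds concern every run with $z_k\to x_*$, whatever the reference values. Suppose in particular that $\nabla f$ is $L$-Lipschitz and that $f_k^r$ is the Zhang–Hager average with weights bounded away from one. Then every run converges to $x_*$. Indeed, $x_*$ is the unique minimizer, the level sets are bounded, and the proof of [9, Theorem 1] uses the weight only through $f(z_k)\le f(x_k)$.

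From now on we scale $f$ so that $L=1$ and $\mu=1/\kappa$. We write $\theta=\theta(\kappa)$, so that $\theta^2=(1-\mu)^4/(1+4c\mu)$.

## 3 Rate of convergence

### 3.1 Reduction to a stationary sequence

For probability vectors $w_k$ on the spectrum of $B$ and stepsizes $\alpha_k$, write

$$R_k=\sum_\lambda\lambda w_k(\lambda),\qquad M_k(\lambda)=(1-\lambda)^2(1-\alpha_k\lambda)^2 .$$

**Lemma 1** *Suppose that Assumption 1 holds and $z_k\to x_*$ with $r>0$. Then there are a nonempty set $\Lambda$ of eigenvalues of $B$ and a random sequence $(w_k,t_k,\alpha_k)_{k\ge0}$ whose law is invariant under $k\mapsto k+2$, such that almost surely:*

*(a) $w_k$ is supported on $\Lambda$, and $w_{k+1}$ is a positive multiple of $M_kw_k$.*

*(b) $t_k\ge1$. For odd $k$, $t_k=1/R_{k-1}$. For even $k\ge2$, $t_k\sum\lambda^2w_{k-1}(\lambda)\le R_{k-1}$, and $t_k=1$ if $A^2=A$.*

*(c) $\alpha_k\le t_k$. If $\alpha_k<t_k$, then $t_kR_k\ge1.92$ and $\alpha_kR_k\ge0.48$.*

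*Moreover, if $\alpha$ denotes $\alpha_1$ or $\alpha_2$ with probability $1/2$ each, then*

$$\chi(\lambda):=\mathbb E\log|(1-\lambda)(1-\alpha\lambda)|\ge\log r,\qquad\lambda\in\Lambda. \tag{4}$$

*Proof* We first identify the optimal face, as in [4]. Points of $x_*+\mathcal S$ near $x_*$ lie in $\Omega$ and have normal cone $N$. Let $x$ be near $x_*$, let $t\in[\alpha_{\min},\alpha_{\max}]$, and put $v=x-x_*-t\nabla f(x)$. Then $\Pi v$ is small. The vector $(I-\Pi)v\in\operatorname{span}N$ is near $-t\nabla f(x_*)$, so it lies in $N$. Hence $P(x_*+v)=x_*+\Pi v$.

Since $z_k\to x_*$, also $d_k\to0$ and $x_k\to x_*$. Put $g_k=\Pi\nabla f(z_k)$. For large $k$ we obtain $z_k\in x_*+\mathcal S$ and $s_k=-\alpha_kg_k$, and $\|g_k\|$ is comparable to $\|z_k-x_*\|>0$. Taylor's formula gives

$$g_{k+1}=(I-B)(I-\alpha_kB)g_k+o(\|g_k\|),\qquad y_k=As_k+o(\|s_k\|).$$

Let $w_k(\lambda)$ be the squared norm of the component of $g_k/\|g_k\|$ in the eigenspace of $\lambda$. Let $\delta_k=\|g_{k+1}\|/\|g_k\|$, which is bounded. Then $\delta_k^2w_{k+1}=M_kw_k+o(1)$.

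For $s\in\mathcal S$ we have $\|Bs\|^2\le\|As\|^2\le s^TAs=s^TBs$, and the second inequality is an equality if $A^2=A$. So (b) holds up to $o(1)$.

If (3) rejects a step of length $t$ along $-g_k$, then $f_k^r\ge f(z_k)$ gives $tR_k\ge2(1-\sigma)-o(1)$. When $\alpha_k<t_k$, both $t_k$ and $\alpha_k/\rho$ were rejected. So (c) holds up to $o(1)$.

Regard a tail of $(w_k,t_k,\alpha_k,\delta_k)$, beginning at an even index, as a point of a compact product space. Every limit point of its even shifts satisfies (b), (c) and $\delta_k^2w_{k+1}=M_kw_k$. Average the Dirac masses at the first $J$ even shifts, and let $J\to\infty$ along a subsequence on which $\|g_{2J}\|^{1/J}\to r^2$. A weak limit is an invariant measure carried by those limit points.

The function $\log(\delta_0\delta_1)$ is upper semicontinuous and bounded above, so its mean under this measure is at least $2\log r$. We pass to an ergodic component with the same property. Then all $\delta_k$ are positive almost surely.

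Since $w_2(\lambda)>0$ implies $w_0(\lambda)>0$, the event $w_0(\lambda)>0$ has probability $0$ or $1$. Let $\Lambda$ consist of the eigenvalues for which it has probability $1$. This gives (a). For $\lambda\in\Lambda$,

$$\log w_{2J}(\lambda)-\log w_0(\lambda)=\sum_{k<2J}\bigl(\log M_k(\lambda)-2\log\delta_k\bigr).$$

By Poincaré recurrence, the left side is almost surely bounded along a subsequence. Birkhoff's theorem now yields $2\chi(\lambda)=\mathbb E\log(\delta_0\delta_1)\ge2\log r$. □

In the rest of this section, $(w_k,t_k,\alpha_k)$ is this random sequence, and statements about it hold almost surely. Let $m=\min\Lambda$. By (b) and the Cauchy–Schwarz inequality,

$$\alpha_k\le t_k\le1/R_{k-1}\le1/m\quad(k\ge1),\qquad\text{hence}\quad\chi(\mu)\ge\chi(m)\ge\log r. \tag{5}$$

Put $T=-2\kappa\log\theta$. For $\kappa\ge10^6$ we have $T\le4/(1-\mu)+4c<16.05$.

The next lemma shows that a very short step constrains its neighbours.

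**Lemma 2** *Let $\kappa\ge10^6$ and $r>\theta$. Then $\Lambda\subset[\mu,0.8]$, $\max\Lambda\ge30\mu$, and $\alpha_k\ge0.6$ for all $k$. If $\alpha_k<1$ and $k\ge2$, then $\alpha_{k-1}>1.5$. If in addition $k$ is even, then $1.25\le\alpha_{k+1}\le2.1$.*

*Proof* From $\log\theta<\chi(\mu)\le-\mu(1+\mathbb E\alpha)$ we get $\mathbb E\alpha<7.025$. The tangent to the logarithm at $1/0.28$ gives

$$\log|1-z|\le0.28z,\qquad z\ge0. \tag{6}$$

For $\lambda\ge0.8$ it follows that $\chi(\lambda)\le\log(1-\lambda)+1.967\lambda<-0.03<\log\theta$, so $\lambda\notin\Lambda$. Thus $R_k\le0.8$, and $\alpha_k\ge0.6$ by (b) and (c).

If $\max\Lambda<30\mu$, then $\alpha_1\ge\min\{1/R_0,\,0.48/R_1\}\ge0.016\kappa$. This contradicts the bound on $\mathbb E\alpha$.

Now let $\alpha_k<1$. Then (c) and (5) give $R_k>0.48$ and $R_{k-1}\le R_k/1.92<0.48$. Suppose that $\alpha_{k-1}\le1.5$. Then $M_{k-1}(\lambda)\ge M_{k-1}(0.48)$ on $[0,0.48]$, and the reverse inequality holds on $[0.48,0.8]$. Therefore

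$$\sum_\lambda(\lambda-0.48)M_{k-1}(\lambda)w_{k-1}(\lambda)\le M_{k-1}(0.48)(R_{k-1}-0.48)<0,$$

which contradicts $R_k>0.48$.

If $k$ is also even, then $t_{k+1}=1/R_k\in[1.25,2.1]$ and $t_{k+1}R_{k+1}\le1.68$. By (c), $\alpha_{k+1}=t_{k+1}$. □

### 3.2 The cost of a step

Fix $a\in(\mu,1)$ and define

$$\nu=\frac{a-\mu}{1-\mu},\qquad\omega=\frac{c\mu}{\nu(1+4c\mu)},\qquad q(t)=\frac{|1-ta|}{1-t\mu},\qquad Z(t)=\frac{\theta^2}{(1-\mu)^3(1-t\mu)}.$$

The following inequality is the source of the constant $c$.

**Lemma 3** *For $1/a<t<1/\mu$,*

$$\bigl(q(1)^3q(t)\bigr)^{1/4}\le1+\frac{Z(t)-1}{4\omega}. \tag{7}$$

*Proof* Take the number $q(t)/c$ and three copies of $(4c+1)q(1)/(3c)$. By the definition of $c$, their product is $q(1)^3q(t)$. Since $q(1)=1-\nu$ and $q(1)+q(t)=\nu(t-1)/(1-t\mu)$, their sum is

$$4(1-\nu)+\frac{\nu(t-1)}{c(1-t\mu)}=4+\frac{Z(t)-1}{\omega}.$$

The arithmetic–geometric mean inequality gives (7). □

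We assign to a step $t\in[0,1/\mu]$ the cost

$$h(t)=-\kappa\bigl[(1-\omega)\log(1-t\mu)+\omega\log|1-ta|\bigr],$$

which may be $+\infty$.

**Lemma 4** *Let $\kappa\ge10^6$ and $30\mu\le a\le0.8$. Then $0<\omega<0.104$, and:*

*(i) On $[0,1/a)$, $h$ is convex and increasing, and $h(t)\ge4.01t+1.5at^2$.*

*(ii) $3h(1)+h(t)\ge T$ for all $t\ge1$.*

*(iii) If $a\ge0.004$ and $t>1/a$, then $h(t)\ge\max\{0.155t,\ 0.67/a\}$. If also $t\le2.1$, then $h(t)\ge6/a-4.21$.*

*(iv) If $a\le0.11$ and $t>1/a$, then $h(t)\ge5.7$.*

*Proof* Let $c_1=c(1-\mu)/(1+4c\mu)\in(3.01,3.012)$. Then $\omega=c_1\mu/(a-\mu)<0.104$, and $\omega<0.001$ if $a\ge0.004$. Since $\kappa\omega a=c_1+\omega$,

$$h(t)\ge(1-\omega)t-\frac{c_1+\omega}{a}\log|1-ta|. \tag{8}$$

(i) Convexity and monotonicity are clear. The bound follows from (8) and $-\log(1-z)\ge z+z^2/2$.

(ii) Put $u=4c\mu$, so that $u\le\nu$. Then

$$-4\omega\log(1-\nu)\ge\frac{u(1+\nu/2)}{1+u}\ge\frac{u(1+u/2)}{1+u}\ge\log(1+u).$$

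This says that $4h(1)\ge T$, which settles $1\le t<1/a$ by monotonicity. Let $1/a<t<1/\mu$. Since $4\omega\le1$, Bernoulli's inequality bounds the right side of (7) by $Z(t)^{1/(4\omega)}$. Hence

$$e^{-\mu(3h(1)+h(t))}=(1-\mu)^3(1-t\mu)\bigl(q(1)^3q(t)\bigr)^\omega\le\theta^2 .$$

(iii) By (6) and (8),

$$h(t)\ge(1-0.28c_1-1.28\omega)t, \tag{9}$$

which is at least $0.155t$. The tangent to the logarithm at $3.02$ gives $\log(z-1)\le z/3.02-0.225$, and then (8) gives $h(t)\ge0.67/a$. For $t\le2.1$ we use $-\log(ta-1)\ge2-ta>0$ in (8). This gives $h(t)\ge6/a-2.001t\ge6/a-4.21$.

(iv) If $a\ge0.004$, use (iii). Otherwise (9) gives $h(t)\ge0.023t>0.023/0.004>5.7$. □

### 3.3 The upper bound

**Theorem 1** *Let Assumption 1 hold with $\kappa\ge10^6$. Every run of Algorithm 1 that converges to $x_*$ satisfies $r\le\theta(\kappa)$.*

*Proof* Suppose that $r>\theta$. By Lemma 2, $a=\min(\Lambda\cap[30\mu,1])$ exists and $a\le0.8$. Define $h$ with this $a$. By (4) and (5),

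$$2h(1)+2\,\mathbb Eh(\alpha)=-2\kappa\bigl[(1-\omega)\chi(\mu)+\omega\chi(a)\bigr]<T. \tag{10}$$

In particular, $\alpha_k\ne1/a$. We show that the left side of (10) is at least $T$.

**Case 1: $a\le0.11$.** Lemma 4 and $T<16.05$ give

$$h(t)\ge\begin{cases}T/4-1.65,&0.6\le t<1,\\ T/4,&1\le t\le1.5,\\ T/4+1.65,&t>1.5.\end{cases}$$

Lemma 2 and stationarity give $\mathbb P(\alpha<1)\le\mathbb P(\alpha>1.5)$. So $\mathbb Eh(\alpha)\ge T/4$, which contradicts (10).

**Case 2: $a>0.11$.** Let $D=\max\{T-3h(1),\,0.4\}$. By Lemma 4, $D\le T/4$, and $h(t)\ge D$ for $t\ge1$. Put $V(t)=h(t)/2$ for $t>2.1$, and $V(t)=D/2$ otherwise. For $t\ge0.6$, Lemma 4 gives

$$V(t)\ge\max\{D/2,\ 0.0775t\},\qquad h(t)-V(t)\ge0.0775t. \tag{11}$$

For $t\ge1$ we also have $h(t)-V(t)\ge D/2$. Define

$$\Sigma=2h(1)+h(\alpha_2)+h(\alpha_3)+V(\alpha_1)-V(\alpha_3).$$

The variables $V(\alpha_1)$ and $V(\alpha_3)$ are integrable and have the same law, so $\mathbb E\Sigma$ is the left side of (10). It suffices to prove that $\Sigma\ge T$. Note first that

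$$h(\alpha_2)\ge h(1)\ \text{ and }\ \alpha_3\ge1\quad\Longrightarrow\quad\Sigma\ge3h(1)+D\ge T. \tag{12}$$

*Case 2a: $\alpha_2<1$.* By Lemma 2, $\alpha_2\ge0.6$ and $\alpha_3\in[1.25,2.1]$. Hence $V(\alpha_1)\ge V(\alpha_3)$, and Lemma 4(i) gives

$$\Sigma\ge10.426+3.54a+h(\alpha_3).$$

If $\alpha_3<1/a$, this is at least $15.43+5.88a>16.05$. If $\alpha_3>1/a$, Lemma 4(iii) shows that it is at least $6.2+3.54a+6/a$. This exceeds $16.5$ for $a\le0.8$.

*Case 2b: $1\le\alpha_2<1/a$.* If $\alpha_3\ge1$, use (12). Otherwise $V(\alpha_1)\ge V(\alpha_3)$, and $\alpha_2+\alpha_3>2$ by Lemma 2. Convexity and monotonicity give $h(\alpha_2)+h(\alpha_3)\ge2h(1)$. Hence $\Sigma\ge4h(1)\ge T$.

*Case 2c: $\alpha_2>1/a$.* Here the short BB stepsize is large. We show that the eigenvalues below $30\mu$ then dominate the gradient, which forces one of the three steps to be very long.

Suppose that $\Sigma<T$. Since $2h(1)\ge8.35$, Lemma 4(iii) and (11) give $\alpha_1+2\alpha_2+\alpha_3<100$. The arithmetic–geometric mean inequality then yields

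$$\alpha_2\alpha_3\le1250,\qquad\alpha_1^2\alpha_3\le\tfrac4{27}\cdot10^6,\qquad\alpha_1^2\alpha_2\alpha_3\le781250. \tag{13}$$

Let $W$ be the mass of $w_1$ below $30\mu$. The rest of $w_1$ lies in $[a,0.8]$. Since $\alpha_2\le t_2$, Lemma 1(b) gives

$$\sum_{\lambda\ge a}\lambda(\alpha_2\lambda-1)w_1(\lambda)\le30\mu W.$$

In particular $W>0$. On $[\mu,30\mu]$, both $M_1$ and $M_1M_2$ are at least $0.98$. Now $w_2$ and $w_3$ are the normalizations of $M_1w_1$ and $M_1M_2w_1$. Splitting their means at $30\mu$, we obtain

$$R_2\le31\mu(1+\Gamma_2),\qquad R_3\le31\mu(1+\Gamma_3),$$

where

$$\Gamma_2=\max_{a\le\lambda\le0.8}\frac{M_1(\lambda)}{\alpha_2\lambda-1},\qquad\Gamma_3=\max_{a\le\lambda\le0.8}\frac{M_1(\lambda)M_2(\lambda)}{\alpha_2\lambda-1}.$$

We have

$$\Gamma_3\le\max_{0\le\lambda\le1}(1-\lambda)^4(1+\alpha_1^2\lambda^2)\alpha_2\lambda\le\alpha_2(0.1+0.0084\alpha_1^2).$$

By (13), $\alpha_3R_3\le31\mu(100+125+6563)<0.48$. So Lemma 1(c) gives $\alpha_3=t_3=1/R_2\ge1$.

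If $\alpha_2a-1\le1-a$, then $h(\alpha_2)\ge h(1)$, and (12) contradicts $\Sigma<T$. Otherwise $\alpha_2\lambda-1\ge1-\lambda$ for $\lambda\ge a$, and so

$$\Gamma_2\le\max_{0\le\lambda\le1}(1-\lambda)(1+\alpha_1^2\lambda^2)\le1+\tfrac4{27}\alpha_1^2 .$$

Then (13) gives

$$1=\alpha_3R_2\le31\mu\Bigl(200+\bigl(\tfrac4{27}\bigr)^2\cdot10^6\Bigr)<0.7,$$

which is absurd. Thus $\Sigma\ge T$ in all cases, contradicting (10). □

The restriction on $\kappa$ is not needed when $A^2=LA$. This class includes the objectives $\frac12\|Cx-v\|^2$ with $CC^T=LI$, and here the endpoint argument of [14] can be adapted.

**Theorem 2** *Let Assumption 1 hold with $A^2=LA$ and any $\kappa>1$. Every run of Algorithm 1 that converges to $x_*$ satisfies $r\le\theta(\kappa)$.*

*Proof* We may assume $r>0$. Lemma 1 gives $\alpha_2=t_2=1$. Since $M_2=(1-\lambda)^4$ is decreasing, $R_3\le R_2$. Hence $t_3R_3\le1$, and $\alpha_3=1/R_2\in[1/b,1/m]$, where $b=\max\Lambda<1$.

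Put $\beta=\mathbb E\alpha_3$. Jensen's inequality in (4) gives

$$r^2\le(1-m)^3(1-\beta m),\qquad r^2\le(1-b)^3(\beta b-1).$$

Define $\beta_*$ by $Z(\beta_*)=1$. If $\beta\ge\beta_*$, the first inequality gives $r\le\theta$. If $\beta<\beta_*$, the second inequality and Lemma 3 with $a=b$ give $r^2\le(1-b)^3(\beta_*b-1)\le\theta^2$. □

## 4 Worst-case examples

### 4.1 Bound constrained quadratic programs

**Theorem 3** *Let $\kappa>1$ and $[1,\kappa]\subseteq[\alpha_{\min},\alpha_{\max}]$. The following statements hold for Algorithm 1 on $\Omega=\mathbb R^4_+$, with any reference values.*

*(i) There is a convex quadratic satisfying Assumption 1, with $A^2=A$, on which some run has $r=\theta(\kappa)$.*

*(ii) For each $\varepsilon>0$ there is a nonempty open set of triples $(f,x_0,t_0)$, with $f$ a strictly convex quadratic satisfying Assumption 1, on which the run converges and $r>\theta(\kappa)-\varepsilon$.*

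*Proof* Take $0<\lambda_1<\lambda_2<\ell_2\le\ell_1\le1$. For $x=(\xi_1,\dots,\xi_4)$ let

$$f(x)=\frac12\sum_{i=1}^2\Bigl(\sqrt{\lambda_i}\,(\xi_i-1)+\sqrt{\ell_i-\lambda_i}\,\xi_{i+2}\Bigr)^2+\xi_3+\xi_4 . \tag{14}$$

The solution $x_*=(1,1,0,0)$ is strictly complementary. The eigenvalues of $A$ are $\ell_1,\ell_2,0,0$, and $B=\operatorname{diag}(\lambda_1,\lambda_2)$.

Near $x_*$ the iterates lie on the face $\xi_3=\xi_4=0$. Let $u_k$ be the squared ratio of the second component of $g_k=\Pi\nabla f(z_k)$ to the first. Put

$$\varphi(t)=\frac{1-t\lambda_2}{1-t\lambda_1},\qquad p=\varphi(1),\qquad\tau(u)=\frac{\lambda_1+\lambda_2u}{\ell_1\lambda_1+\ell_2\lambda_2u}.$$

Suppose that the trial steps are accepted. Then $u_{k+1}=p^2\varphi(t_k)^2u_k$. For even $k$, the next stepsize is $t_{k+1}=(1+u_k)/(\lambda_1+\lambda_2u_k)$, so $\varphi(t_{k+1})=-1/u_k$. Consequently

$$u_{k+2}=\frac{p^4\varphi(t_k)^2}{u_k},\qquad t_{k+2}=\tau\bigl(p^2\varphi(t_k)^2u_k\bigr)\qquad(k\text{ even}). \tag{15}$$

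The values of $\tau$ lie in $[1/\ell_1,1/\ell_2]$, where $0<\varphi<1$. By the intermediate value theorem, some $\bar t$ in this interval satisfies $\bar t=\tau(p^4\varphi(\bar t)^3)$. With $\bar u=p^2\varphi(\bar t)$, the pair $(\bar u,\bar t)$ is a fixed point of (15). On this orbit, two iterations multiply $\|g_k\|$ by

$$Q=(1-\lambda_1)^2(1-\bar t\lambda_1)\frac{(\lambda_2-\lambda_1)\bar u}{\lambda_1+\lambda_2\bar u}<1. \tag{16}$$

For even $k$ we have $t_kR_k<\bar t\lambda_2<1$. For odd $k$ we have $u_k<u_{k-1}$, so $t_kR_k=R_k/R_{k-1}<1$. Thus (3) holds strictly with $j=0$. Since $I-B$ is invertible, the orbit is produced by $t_0=\bar t$ and a suitable $x_0$ on the face, as close to $x_*$ as we wish.

(i) Take $\ell_1=\ell_2=1$, $\lambda_1=\mu$ and $\lambda_2=\mu+(1-\mu)(c+1)/(4c+1)$. Then $\bar t=1$, $p=3c/(4c+1)$ and $\bar u=p^3=1/c$. The last fraction in (16) equals $(1-\mu)/(1+4c\mu)$, so $Q=\theta^2$.

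(ii) Keep $\lambda_2$, and take $\lambda_1>\mu$ and $\ell_2<\ell_1<1$ close to the values in (i). Then $Q$ is close to $\theta^2$. In the coordinates $(\log u,t)$, the Jacobian of (15) at the fixed point is

$$\begin{pmatrix}-1&-2\psi\\ \eta&-2\eta\psi\end{pmatrix},\qquad\psi=-\frac{\varphi'(\bar t)}{\varphi(\bar t)}>0,\qquad\eta=u\tau'(u)\big|_{u=p^4\varphi(\bar t)^3}.$$

Since

$$\tau'(u)=\frac{\lambda_1\lambda_2(\ell_1-\ell_2)}{(\ell_1\lambda_1+\ell_2\lambda_2u)^2},$$

the number $\gamma=\eta\psi$ is positive, and we may assume $\gamma<1/4$. The characteristic polynomial is $\zeta^2+(1+2\gamma)\zeta+4\gamma$. Its roots lie in the open unit disc, because $4\gamma<1$ and $1+2\gamma<1+4\gamma$.

Now perturb all coefficients of $f$. The stationary point on the face moves continuously and remains strictly complementary. Four iterations act on the pair formed by the signed component ratio of $g_k$ and the stepsize $t_k$. This map depends smoothly on the Hessian.

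For the unperturbed Hessian, the map is a contraction on a small ball around its fixed point, in a suitable norm. For all nearby Hessians it therefore maps this ball into itself. Choose the ball and the perturbations so small that $1<t_k<\kappa$ and $t_kR_k<1$ throughout, and that four iterations multiply $\|g_k\|$ by a factor as close to $Q^2$ as required. Then all trial steps are accepted, the iterates stay near the solution and converge to it, and $r>\theta-\varepsilon$.

The first four iterations depend continuously on $(f,x_0,t_0)$, because (3) holds strictly. So every triple near the unperturbed one leads into the ball. Finally, restrict to $0\prec A\prec I$, $B\succ\mu I$ and $x_0>0$. This leaves a nonempty open set. □

In example (i) the short stepsize is identically $1/L$, and (15) becomes $u\mapsto\mathrm{const}/u$. This is the zigzag recurrence of steepest descent [1]. The active bounds thus remove the delay that makes the corresponding BB orbit unstable.

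Theorems 1 and 3 give the exact rate.

**Corollary 1** *For $\kappa\ge10^6$, the largest root factor of Algorithm 1, over all problems satisfying Assumption 1 and all runs converging to $x_*$, equals $\theta(\kappa)$.*

### 4.2 Comparison with simpler methods

An iteration of Algorithm 1 evaluates two gradients, so we compare factors per two gradient evaluations. Put

$$\theta_1=\frac{(1-\mu)^2}{1+(2+2\sqrt2)\mu}=1-\frac{6.828\ldots}{\kappa}+O(\kappa^{-2}).$$

For $\kappa\ge10$ we have $\theta<\theta_1<(1-\mu)^2$.

**Proposition 1** *Let $\kappa>1$ and $[1,\kappa]\subseteq[\alpha_{\min},\alpha_{\max}]$. Under Assumption 1, the following variants of Algorithm 1 have runs with the stated factor per two gradient evaluations.*

| Variant | Factor attained |
|---|---|
| Short BB stepsize only | $(1-\mu)^2$ |
| Long BB stepsize only | $\theta_1$ |
| No regularization step, $z_k=x_k$ (PABB) | $\theta_1$ |

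*For PABB, the value $\theta_1$ is also approached on open sets, as in Theorem 3(ii).*

*Proof* Use (14) with $\ell_1=\ell_2=1$, $\lambda_1=\mu$ and $\lambda_2=\mu+(1-\mu)(2-\sqrt2)$. Then $\varphi(1)=\sqrt2-1$. At $u=\sqrt2-1$, the long step multiplies the first gradient component by

$$\frac{(\lambda_2-\lambda_1)u}{\lambda_1+\lambda_2u}=\frac{\theta_1}{1-\mu}.$$

With the short stepsize only and $t_0=1$, every step has length $1$, and the factor is $(1-\mu)^2$.

With the long stepsize only, $u_{k+1}=p^2u_k/u_{k-1}^2$. The constant solution $u_k=p=\sqrt2-1$, started with $t_0=1/R_0$, has factor $\theta_1$.

For PABB, the proof of Theorem 3 applies with $p$ replaced by $1$ and with $(1-\lambda_1)^2$ deleted from (16). It gives $\bar t=1$, $\bar u=\sqrt2-1$ and $Q=\theta_1$. The Jacobian has the same form, so part (ii) carries over.

In all three runs $t_kR_k\le1$, so (3) accepts every trial step. □

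## 5 Conclusions

With a fixed weight and the line search of Section 2, the QRPABB method has the exact worst-case factor (2) at nondegenerate solutions of polyhedral problems with $\kappa\ge10^6$. In that range, removing the regularization step or either BB stepsize makes the worst case strictly slower. For every $\kappa>1$, attracting orbits come arbitrarily close to the factor (2), so convergence at this speed is not confined to exceptional data.

The threshold $10^6$ comes from crude estimates, chiefly those in Case 2c. Outside the class of Theorem 2, we have not proved the upper bound for smaller $\kappa$. Degenerate solutions and the trust region update of the weight in [9] are also not covered.
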